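# A Dichotomy for Exact Bayesian Network Structure Learning on Minor-Closed Classes of Super-Structures with Feedback Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordyniak and Szeider showed that an optimal Bayesian network can be found in polynomial time if the super-structure has bounded treewidth, or if the directed super-structure is acyclic. They also showed that the problem is NP-hard as soon as one node must be deleted to reach acyclicity. We determine the boundary between these cases for all minor-closed restrictions. An instance consists of a local score function in the non-zero representation and a set of *feedback nodes* that meets every cycle of the directed super-structure. We restrict the super-structure and the position of these nodes together.

*Results:* For every minor-closed class of graphs with marked feedback nodes, exact structure learning is solvable in polynomial time or is NP-hard. It is NP-hard if the class contains all fully marked grids, or all grids with one additional marked node adjacent to every grid node. Otherwise it is solvable in polynomial time, with a degree that depends on the class. In particular, for a fixed positive number of feedback nodes, the problem is polynomial on a minor-closed graph class that excludes an apex graph and NP-hard on every other one. It is also polynomial on a fixed surface with any number of feedback nodes, provided they lie on a bounded number of faces.

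## 1. Introduction

Exact Bayesian Network Structure Learning (Exact BNSL) asks for a directed acyclic graph that maximizes a sum of local scores. The problem is NP-hard (Chickering, 1996). One response is to confine the search to a *super-structure*, a graph of permitted adjacencies (Perrier, Imoto, & Miyano, 2008).

Ordyniak and Szeider (2013) analyzed this approach and introduced the *directed* super-structure, which records who may be a parent of whom. They found two unrelated reasons for tractability: bounded treewidth and acyclicity. They also proved NP-hardness for super-structures of bounded degree, and for directed super-structures that become acyclic after deleting one node.

This leaves the *main question* of where the boundary lies. The undirected graph alone cannot answer it, since every graph has an acyclic orientation. The number of feedback nodes cannot answer it either, since one is already too many. We therefore consider the graph together with the position of its feedback nodes, and we answer the question for every restriction on such pairs that is closed under minors.

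### 1.1 Results

The *marked grid* $M_k$ is the $k\times k$ grid in which every node is a feedback node. The *apex grid* $A_k$ is the $k\times k$ grid with one extra node, which is adjacent to all others and is the only feedback node. Let $\mathcal C$ be a minor-closed class of graphs with marked feedback nodes. The feedback nodes are part of the input, and the non-zero scores are listed explicitly.

(1) If $\mathcal C$ omits some marked grid and some apex grid, then Exact BNSL on $\mathcal C$ is solvable in *polynomial time*.

(2) Otherwise Exact BNSL on $\mathcal C$ is *NP-hard*, even if all listed parent sets have at most four elements.

The degree of the polynomial in (1) depends on $\mathcal C$. There is no restriction on the scores, the node degrees, or the sizes of parent sets. Polynomial-time solvability for bounded treewidth and for acyclic directed super-structures are special cases: mark all nodes, or mark none. Two further consequences are as follows.

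(3) Fix $r\ge1$ and a minor-closed graph class $\mathcal G$. On super-structures in $\mathcal G$ with at most $r$ feedback nodes, Exact BNSL is polynomial if $\mathcal G$ excludes an apex graph, and NP-hard otherwise.

(4) Exact BNSL is polynomial if the super-structure embeds in a fixed surface with the given feedback nodes on a bounded number of faces.

| Super-structure | Feedback nodes | Complexity | Result |
|---|---|---|---|
| no $M_k$ or $A_k$ minor, $k$ fixed | given | poly-time | Theorem 1 |
| excludes a fixed apex minor | boundedly many | poly-time | Corollary 1 |
| bounded genus | given, on boundedly many faces | poly-time | Corollary 2 |
| planar | unrestricted | NP-hard | Theorem 2 |
| planar plus one node | that node | NP-hard | Theorem 2 |

Figure 1: Summary of the classification.

Most of our work goes into (1). We describe a network by labels that order its nodes. On a surface, the label changes across a system of curves, and an optimal solution can be assembled from pieces bounded by few such curves. The curves may be long, so we cannot guess them. It is also not clear that the pieces can be optimized independently: two pieces may each forbid a different parent of the same node, and losing both parents may cost far more than the two losses together. Our main lemma resolves this conflict. It uses words in a free group to combine two partial solutions so that each node obeys only one of them.

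### 1.2 Related Work

#### 1.2.1 Algorithms and Hardness Results for Exact BNSL

The closest work is that of Ordyniak and Szeider (2013). Ganian and Korchemna (2021) obtained fixed-parameter algorithms for the feedback edge number of the super-structure and for a local version of it. Both parameters bound the treewidth. Grüttemeier and Komusiewicz (2022) studied constraints on the learned network.

For special scores, planarity is known to help. Additive scores give the feedback arc set problem, which is polynomial on planar digraphs by the theory of Lucchesi and Younger (1978). Bai, Cao, and Xiao (2026) extended this to feedback vertex sets when the incoming arcs at every node are consecutive in the embedding. These methods do not apply to arbitrary local scores.

#### 1.2.2 Algorithms on Annotated and Embedded Graphs

Our minor relation is the rooted, or one-color, minor relation studied by Protopapas, Thilikos, and Wiederrecht (2025). Excluding a marked grid is known as having bounded *bidimensionality*. Gorsky, Protopapas, and Wiederrecht (2026) ask which classes closed under this relation are tractable for problems that are easy when the terminals lie on few faces. Examples of such problems are Steiner tree (Erickson, Monma, & Veinott, 1987) and edge multiway cut (Pandey & van Leeuwen, 2022).

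We borrow several tools. The decomposition is due to Dvořák and Thomas (2014). Encoding curves in a free group and enumerating their classes follows Schrijver (1994). Guessing the topology of an optimal cut appears in the work of Colin de Verdière (2017) and of Pandey and van Leeuwen (2022). We also use the tree-cotree technique (Eppstein, 2003). The main new ingredients are the bound on ridges (Lemma 4) and the exchange argument for arbitrary scores (Lemma 7).

### 1.3 Organization

Section 2 provides the graph theory, and Section 3 defines the problem. Section 4 contains the algorithm and Section 5 the hardness results. Section 6 concludes. The proofs of two technical lemmas are in the appendix.

## 2. Preliminaries

### 2.1 Annotated Graphs and Minors

An *annotated graph* is a pair $(G,R)$ with $R\subseteq V(G)$. Its *minors* are obtained by deleting edges or vertices, removing vertices from $R$, and contracting edges. A contracted vertex belongs to $R$ if one of the two ends did. We regard $M_k$ and $A_k$ as annotated graphs.

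An *apex graph* is a graph that can be made planar by deleting one vertex. Every planar graph is a minor of a grid, so every apex graph is a minor of the graph underlying some $A_k$.

We write $G^+$ for $G$ with a new vertex $a$ adjacent exactly to $R$. A standard type of grid argument merges our two obstructions into one.

**Lemma 1.** *Let $k\ge2$ and $m=2k^{k^2+1}$. Suppose that every component of $G$ meets $R$ and that $(G,R)$ has neither $M_k$ nor $A_k$ as a minor. Then the graph underlying $A_m$ is not a minor of $G^+$.*

*Proof.* Suppose it is. As $G^+$ is connected, we may assume that the branch sets cover all vertices. Let $B$ be the branch set of the apex. If $a\notin B$, merge the branch set containing $a$ into $B$. An untouched quadrant of side $k^{k^2+1}$ remains. We call its branch sets *cells*.

Each component $B_i$ of $G^+[B]-a$ meets $R$. If a cell is adjacent to some $B_i$, give it one such index $i$ as its *type*. Any other cell is adjacent to $a$ and hence meets $R$. Give it a type of its own.

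Divide the quadrant into $k^2$ squares of side $k^{k^2}$. Suppose each square contains at least $k^2$ types. Choose distinct types for the squares, and contract each square together with the corresponding $B_i$, if there is one. This yields $M_k$.

Otherwise there is a least $j$ such that some square of side $k^j$ contains at most $j$ types, and $j\ge1$. By minimality, each of its $k^2$ subsquares of side $k^{j-1}$ contains all of these types. Hence one $B_i$ is adjacent to all the subsquares, which yields $A_k$. □

### 2.2 Tree Decompositions of Apex-Minor-Free Graphs

A *vortex* is a graph with a path decomposition and a sequence of distinct *boundary vertices*, the $i$th of which lies in the $i$th bag. We use the following case of Theorem 12 of Dvořák and Thomas (2014), together with the algorithmic remark that follows it there.

**Proposition 1.** *For every apex graph $J$ there is a constant $p$ such that, given a $J$-minor-free graph, one can compute in polynomial time a tree decomposition $(T,\chi)$ and graphs $G_t$ on the bags $\chi(t)$, with the following structure.*

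1. *$G_t$ contains all edges of the given graph inside $\chi(t)$, and $\chi(t)\cap\chi(t')$ is a clique of $G_t$ for each neighbor $t'$ of $t$.*
2. *After deleting at most $p$ vertices, called apices, $G_t$ is the union of an embedded part, drawn in a surface of Euler genus at most $p$, and at most $p$ disjoint vortices with bags of size at most $p$.*
3. *Each vortex shares exactly its boundary vertices with the embedded part. They lie in order on the boundary of a disk. These disks are disjoint and otherwise avoid the drawing.*
4. *Apices are adjacent only to apices and to vortex vertices.*
5. *Every 3-cycle of the embedded part bounds a face that is a disk.*

In particular, the cliques of $G_t$ have bounded size.

## 3. Bayesian Network Structure Learning

We use the model of Ordyniak and Szeider (2013). A *local score function* $f$ on a node set $N$ gives a non-negative rational $f(v,P)$ for each $v\in N$ and $P\subseteq N\setminus\{v\}$. The input lists the nodes and the non-zero values. The *potential parent sets* of $v$ are $\emptyset$ and the listed sets.

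The *directed super-structure* $S_f^{\rightarrow}$ has an arc $(u,v)$ whenever $u$ lies in a potential parent set of $v$. Its skeleton is the *super-structure* $S_f$. The *score* of a dag is the sum of the local scores of its nodes. Some optimal dag uses only potential parent sets, because any other parent set can be replaced by $\emptyset$. A *feedback set* is a set $R\subseteq N$ such that $S_f^{\rightarrow}-R$ is acyclic.

> **Exact BNSL($\mathcal C$)**
>
> Input: A local score function $f$, a feedback set $R$ with $(S_f,R)\in\mathcal C$, and a number $s$.
>
> Question: Does some dag on $N$ have score at least $s$?

**Example 1.** *Direct the edges of the $m\times m$ grid rightwards and downwards, and allow both directions on the outer cycle. This digraph is strongly connected, has $\Omega(m)$ disjoint cycles, and its skeleton has treewidth $m$. The outer cycle is a feedback set, so result (4) applies to every score function with this directed super-structure.*

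An *assignment* $(\lambda,P)$ gives each node $v$ an integer *label* $\lambda(v)$ and a potential parent set $P(v)$. It is *valid* if $u\in P(v)$ implies $\lambda(u)\le\lambda(v)$, with strict inequality when $v\in R$.

**Lemma 2.** *A choice of potential parent sets forms a dag if and only if it is part of a valid assignment.*

*Proof.* A topological order of a dag provides valid labels. Conversely, in a valid assignment the labels would be constant along any directed cycle. But the cycle enters a node of $R$, where the label strictly increases. □

Let $\mathrm{loss}(v,P)=\max_{P'}f(v,P')-f(v,P)$. For each $v$ we fix a *default* potential parent set of loss $0$. For a set $w$ of ordered pairs, $\mathrm{loss}_v(w)$ is the least loss of a potential parent set of $v$ that contains no $u$ with $(u,v)\in w$. It is non-negative and monotone in $w$, and it is $0$ if no pair of $w$ ends in $v$.

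## 4. A Dynamic Programming Algorithm

In this section $k$ is fixed. The constants in $O(1)$ and the degrees of polynomials depend only on $k$.

**Theorem 1.** *Given a local score function $f$ and a feedback set $R$ such that $(S_f,R)$ has neither $M_k$ nor $A_k$ as a minor, a dag of maximum score can be found in polynomial time.*

We first derive two consequences.

**Corollary 1.** *Fix $r$ and an apex graph $J$. Exact BNSL is polynomial if $S_f$ is $J$-minor-free and there is a feedback set of size at most $r$.*

*Proof.* Find $R$ by exhaustive search. Apply Theorem 1 with $k>r$ so large that $J$ is a minor of the graph underlying $A_k$. □

**Corollary 2.** *Fix $g$ and $h$. Exact BNSL is polynomial if $S_f$ has an embedding of Euler genus at most $g$ in which a given feedback set is covered by $h$ faces.*

*Proof.* By adding at most $h$ handles we can embed $S_f^+$. If $(S_f,R)$ has $M_k$ or $A_k$ as a minor and $k\ge 3$, then $S_f^+$ has $K_{3,k}$ as a minor. For large $k$ this contradicts the bound on the genus. □

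We now prove Theorem 1. We may assume $k\ge2$. Components of $S_f$ that avoid $R$ have no directed cycle, so their nodes take default parent sets and can be removed. By Lemma 1 we can then apply Proposition 1 to $S_f^+$. We root $T$ at a bag containing $a$.

### 4.1 Reduction to a Single Surface

For every $t$ with a non-empty embedded part, we extend this part to a simplicial triangulation $\Sigma_t$ of its surface, adding polynomially many vertices and edges.

- Faces bounded by 3-cycles without vortex vertices are kept.
- Each vortex disk receives a *ring*: a cycle along its boundary, with new vertices between consecutive boundary vertices.
- Inside each ring we put a *hub* adjacent to all ring vertices.

The *shadow* of a vortex vertex is the subpath of the ring that runs from the boundary vertex of its first bag to that of its last bag. The ends of a vortex edge have intersecting shadows, and each ring vertex lies in $O(1)$ shadows.

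We add the new vertices to $\chi(t)$. They, and $a$, have only the empty potential parent set. Let $\hat G$ be the union of all $G_t$ and $\Sigma_t$. It is connected. We take labels from $\{1,\dots,|V(\hat G)|\}$.

A *descent* of an assignment is an ordered pair $(u,v)$ of adjacent vertices of $\hat G$ with $\lambda(u)>\lambda(v)$. We give the ordered pairs distinct powers of two as *weights*. The *cost* of an assignment is the pair (total loss, total weight of descents), compared lexicographically. By Lemma 2, a valid assignment of least cost gives an optimal dag.

Let $V_t$ be the union of the bags in the subtree at $t$. Let $K_t$ be the intersection of $\chi(t)$ with the parent bag, which is empty at the root. A *boundary condition* prescribes parent sets on $K_t$ and the weak order of the labels on $K_t$. There are polynomially many boundary conditions. For each one, the *table* of $t$ stores a cheapest assignment of $V_t$ that satisfies it and is valid on pairs inside $V_t$, if there is one.

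We compute the tables from the leaves upwards. Solutions of different children can be combined, because weak orders that agree on their common vertices have a common extension. If the embedded part at $t$ is empty, then $|\chi(t)|=O(1)$ and we try all assignments of the bag. So fix any other node $t$, fix a boundary condition, and write $\Sigma=\Sigma_t$.

**Anchors and terminals.** The *anchors* are the hubs, the vertices of $K_t\cup\{a\}$ in the embedded part, and one arbitrary vertex of the embedded part. There are $O(1)$ anchors. The *terminals* are the hubs, the ring vertices, and all vertices within distance two in $G_t$ of an anchor, an apex, or a vortex vertex. They have two properties.

(T1) Every terminal in $\Sigma$ is joined to an anchor by a path of terminals in $\Sigma$ of length at most three.

(T2) Every vertex of $R\cap\chi(t)$ is a terminal, and so are its neighbors in $G_t$.

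Property (T1) uses item 4 of Proposition 1. Property (T2) holds because a vertex of $R\cap\chi(t)$ lies in $K_t$ or is adjacent to $a$ in $G_t$.

**Flaps and blocks.** If a child $t'$ has a non-terminal in $K_{t'}$, we call $\hat G[V_{t'}]$ a *flap*. Then $K_{t'}$ contains no apex or vortex vertex, so it is a clique of the embedded part. It has at most three vertices: by item 5, a $K_4$ would be the entire embedded part, and all its vertices would be terminals. Hence $K_{t'}$ lies in a triangle, that is, a face, of $\Sigma$.

A flap contains no vertex of $R$. For $K_{t'}$ this follows from (T2). Also $a\notin K_{t'}$, so no vertex of $V_{t'}\setminus K_{t'}$ is adjacent to $a$.

Let $H$ be the union of $\Sigma$ and the flaps. It is connected and contains all edges of $\hat G$ at its non-terminals. We allot each edge of $\Sigma$ to one of its two triangles. We allot the remaining edges of each flap to one triangle containing $K_{t'}$. The edges allotted to a triangle form its *block*.

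**The local problem.** Everything outside $H$, and the strict inequalities at $R$, can be expressed by cost functions $\varphi_K$ on cliques $K$ of terminals in $G_t$.

- A child $t'$ that gives no flap contributes its table cost, less the part incurred inside $K_{t'}$.
- An edge between terminals contributes $\infty$ if validity fails on it. If it is not an edge of $\Sigma$, it also contributes its descent weight.
- The clique $K_t$ contributes $\infty$ if the boundary condition fails.

Each $\varphi_K$ depends only on the parent sets and the weak order on $K$. It remains to solve the following problem.

> Choose an assignment of the terminals and the vertices of $H$ such that no descent $(u,v)$ in $H$ has $u\in P(v)$. Minimize (total loss, weight of the descents in $H$) $+\sum\varphi_K$.

To break ties, we give the triples $(z,\ell,P)$ of a terminal, a label, and a potential parent set distinct powers of two as weights. The total weight of the triples used is a third, least significant coordinate of the cost.

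For the analysis, assume that a solution of finite cost exists, and fix an optimal one $(\lambda,P)$. From now on, descents are descents in $H$.

### 4.2 The Structure of an Optimal Solution

**Lemma 3.** *(a) Every vertex of $H$ is joined to a terminal by a path in $H$ with constant label.*

*(b) Let $uv$ be an edge of $\Sigma$ between non-terminals, with $\lambda(v)=i<j=\lambda(u)$. Then $H\cup G_t$ has a $u$–$v$ path with all labels in $[i,j]$ that uses no edge between non-terminals labeled $i$ and $j$.*

*Proof.* (a) Suppose a maximal connected set with constant label contains no terminal. Give it the nearest label that occurs on its neighbors. This removes a descent and creates none, contradicting optimality.

(b) Let $X$ be the set of vertices reachable from $v$ by such paths, and suppose $u\notin X$. Add $j-i$ to all labels in $X$ and to all labels above $j$.

Consider an edge $xy$ of $H\cup G_t$ where only $x$ is shifted. If $\lambda(x)>\lambda(y)$, this remains true. Otherwise $x\in X$, $y\notin X$, and $i\le\lambda(x)\le\lambda(y)\le j$. Then $xy$ is an excluded edge, and its two labels become equal.

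Thus the order on every clique of terminals is preserved, no descent is created, and the descent $(u,v)$ disappears. After renumbering the labels we have a cheaper solution, a contradiction. □

By (a), every flap vertex $x\notin\Sigma$ has the label of some vertex of its triangle. Let $\bar x$ be the first such vertex in a fixed order, and let $\bar x=x$ on $\Sigma$. This map preserves labels and sends each block into its triangle. So for vertices of $\Sigma$, the path in (a) can be taken in $\Sigma$.

**Ridges.** A triangle is *ordinary* if it has no terminal. A *step* is an edge of $\Sigma$ between non-terminals with different labels. Its *height* is the larger label.

In an ordinary triangle whose labels are not all equal, exactly two steps have the largest label as their height. Link these two steps. The resulting paths and cycles in the dual graph are the *ridges*. Every step lies on exactly one ridge, and the height is constant along a ridge.

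A ridge can end in two ways. It can reach a non-ordinary triangle. Or it can enter an ordinary triangle with labels $i<j<\ell$ through the edge labeled $i,j$, in which case a higher ridge passes through that triangle.

A ridge has *depth* $0$ if it is closed or has an end of the first kind. Otherwise its depth is one more than the smaller depth of the higher ridges at its two ends.

**Lemma 4.** *There are $O(1)$ closed ridges, and every ridge has depth $O(1)$.*

Informally, a long ascent along ridges would give many disjoint cycles by Lemma 3(b), and these would cut some vertex off from the terminals. The proof is in the appendix.

**Patches.** Cut each triangle $\Delta$ into three quadrilaterals by joining its barycenter to the midpoints of its edges. The quadrilateral at vertex $v$ is the *corner* $(v,\Delta)$. Let $O$ be the embedded graph whose faces are the corners. We draw the ridges in $O$.

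Fix a spanning tree $T_\Sigma$ of $\Sigma$, rooted at an anchor and independent of $\lambda$. A non-terminal of $\Sigma$ is *inner* if all its neighbors in $\Sigma$ have its label. No descent ends in an inner vertex, so we may assume that it uses its default parent set. A *trail* is a path of inner vertices in $T_\Sigma$.

For a set $Q$ of corners, $\partial Q$ is the set of edges of $O$ that separate $Q$ from its complement. A triangle is *split* if it has corners on both sides. We call $Q$ a *patch* if the following hold, with the constants supplied by Lemma 5.

(P1) Every split triangle is ordinary. Its corners of largest label lie on one side and its other corners on the other.

(P2) $\partial Q$ is the union of $O(1)$ trails, $O(1)$ subpaths of ridges, and $O(1)$ further edges.

**Lemma 5.** *There is a sequence of patches, one for each corner, that ends with the set of all corners. Each patch differs in $O(1)$ corners from the symmetric difference of at most four earlier ones.*

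*Proof.* We make every vertex of $O$ either a root or point to a neighbor.

- Direct each non-closed ridge towards an end that determines its depth. Direct each closed ridge towards a root chosen on it.
- Anchors are roots. Other terminals point along shortest paths of terminals to the anchors.
- The midpoint of an edge with a terminal end points to that end. If both ends are terminals, it points to one nearest to the anchors along such paths. The barycenter of a non-ordinary triangle points to such a midpoint.
- An inner vertex points along $T_\Sigma$, through the midpoint, to its parent. Any other non-terminal points to the midpoint of an edge leading to a different label.
- Remaining midpoints point to an end of their edge, and remaining barycenters point to a midpoint.

By Lemma 4 and (T1), following the pointers leads to a root through at most one trail, $O(1)$ subpaths of ridges, and $O(1)$ further edges. So we obtain a spanning forest of $O$ with $O(1)$ roots.

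Choose a rooted spanning tree of the dual of $O$ that crosses no forest edge. By Euler's formula, only $O(1)$ edges of $O$ are neither in the forest nor crossed by this tree. For each corner, let $Q'$ consist of the corner and its descendants. Then $Q'$ is the disjoint union of one corner and at most four smaller sets of this kind.

The graph $\partial Q'$ has even degrees and only $O(1)$ non-forest edges. Its forest edges are therefore the sum modulo 2 of the root paths that start at the ends of those edges. Hence $Q'$ satisfies (P2).

A split triangle that violates (P1) contains an end of a ridge subpath or one of the further edges. So there are $O(1)$ such triangles. Removing their corners from $Q'$ gives a patch. List these patches from the leaves upwards. □

### 4.3 Records

Let $Q$ be a patch. Its *separator* $B$ consists of the vertices of $\Sigma$ on $\partial Q$, the vortex vertices whose shadows contain such a vertex, and the apices. It is the union of $O(1)$ trails and $O(1)$ other vertices. In particular it contains $O(1)$ terminals.

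A terminal not in $B$ is *inside* or *outside*, according to the side of the corners at it or at its shadow. Triangles with a terminal are not split. Hence this is well defined, and no edge of $G_t$ joins an inside terminal to an outside one. The terminals and the vertices of $B$ are *fixed*. All other vertices of $H$ are *free*.

A *dart* is a pair $(x,e)$ of an edge $e$ of $H$ and an end $x$ of $e$. If $e$ is in the block of $\Delta$, the dart *belongs to* the corner $(\bar x,\Delta)$. The dart is inside if this corner is in $Q$. A descent $(u,v)$ is inside if its dart at $v$ is inside.

A *color* is a pair $(\ell,\mathrm{in})$ or $(\ell,\mathrm{out})$, where $\ell$ is a label. We order the colors linearly, comparing labels first. The color $\kappa(x,e)$ of a dart consists of $\lambda(x)$ and the side of the dart. All darts at a free vertex have the same color. By (P1), so do the two darts of an edge whose ends have equal labels.

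Let $\mathbb F$ be the free group generated by the colors. A *record* consists of:

1. a vertex set $B$ and an assignment on it;
2. a side for each terminal not in $B$, and a side for each corner at a fixed vertex;
3. a *twist* $\tau$, which maps corners to $\mathbb F$.

We require that a terminal not in $B$ has the same side as its corners, and that no edge of $G_t$ joins an inside terminal to an outside one. A dart at a vertex of $\Sigma$ inherits the twist of its corner. All other darts have twist $1$.

A *fragment* consists of a set $w$ of ordered pairs of adjacent vertices of $H$, and a set of triples $(z,\ell,P)$. It *fits* a record if the following hold.

(F1) It has exactly one triple for each inside terminal, and no other triples.

(F2) If $(u,v)\in w$ and the record or a triple specifies a parent set for $v$, then $u$ is not in that set.

(F3) After deleting the edges underlying $w$ from $H$, every component contains a fixed vertex.

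(F4) There is a map $\theta$ from darts to $\mathbb F$ with two properties.

- It is constant on the darts at each free vertex. At a fixed vertex, it is $1$ on outside darts and $(\ell,\mathrm{in})$ on inside darts, where $\ell$ is the specified label.
- Put $\Theta(x,e)=\tau(x,e)\theta(x,e)$, and for $e=uv$ put $\psi(u,v)=\Theta(u,e)^{-1}\Theta(v,e)$. If $(u,v)\in w$, then $\psi(u,v)=d^{-1}c$ for an in-color $c$ and a color $d>c$. If neither $(u,v)$ nor $(v,u)$ is in $w$, then $\psi(u,v)=1$.

Informally, (F4) says that the curves of the fragment wind around the fixed vertices as the twist prescribes. Fitting can be tested in polynomial time, because by (F3) the map $\theta$ is determined by propagation from the fixed vertices.

The *price* of a fitting fragment is

$$\Big(\sum_{v\text{ free}}\mathrm{loss}_v(w)+\sum_{(z,\ell,P)}\mathrm{loss}(z,P),\ \ \text{weight of }w,\ \ \text{weight of the triples}\Big)+\sum\varphi_K,$$

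where the last sum ranges over the cliques $K$ that contain an inside terminal.

The fragment $X_Q$ consists of the inside descents of $\lambda$ and the triples $(z,\lambda(z),P(z))$ of the inside terminals. A record *represents* $Q$ if its first two items come from $Q$ and $(\lambda,P)$, and $X_Q$ fits it with $\psi(u,v)=\kappa(u,e)^{-1}\kappa(v,e)$ on every inside descent.

**Lemma 6.** *Without knowing $(\lambda,P)$, one can compute in polynomial time a list of records that contains a representative of every patch.*

The proof is in the appendix. The next lemma shows that a record determines its part of the optimal solution.

**Lemma 7** (exchange). *If a record represents $Q$, then $X_Q$ is the unique fragment of least price that fits it.*

*Proof.* An element of $\mathbb F$ is *alternating* if it has the form $c_0c_1^{-1}c_2\cdots c_{2r-1}^{-1}c_{2r}$ with colors $c_i$. Free reduction preserves this form.

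We define a color $\pi(g)$ for each alternating $g$. In the reduced word of $g$, take the smallest color $b$. *Select* its first occurrence if $b$ is an in-color, and its last occurrence if $b$ is an out-color.

- If the selected letter has exponent $+1$, let $\pi(g)=b$.
- Otherwise write $g=g_0b^{-1}g_1$ around the selected letter. Let $\pi(g)=\pi(g_0)$ if $b$ is an in-color, and $\pi(g)=\pi(g_1)$ if it is an out-color.

**Claim 1.** *Let $g$ be alternating and let $c<d$ be colors. Put $g'=gd^{-1}c$ if $c$ is an in-color, and $g'=cd^{-1}g$ if $c$ is an out-color. Then $\pi(g')=\pi(g)$ or $\pi(g')=c<\pi(g)$.*

The two cases are mirror images, so let $c$ be an in-color. Let $h$ be the reduced word of $gd^{-1}$. We compare $\pi(hc)$ with $\pi(hd)$ by induction on the length of $h$.

If all colors in $h$ exceed $c$, then $\pi(hc)=c<\pi(hd)$. Otherwise let $b\le c$ be the smallest color in $h$, and consider its selected occurrence in $h$. This letter survives in $hd$ and is selected there. If it cancels in $hc$, then $h=h_0c^{-1}$ and both values equal $\pi(h_0)$. If it does not cancel, it is also selected in $hc$, and there are three cases.

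- Its exponent is $+1$. Then both values are $b$.
- We have $h=h_0b^{-1}h_1$ with $b$ an in-color. Then both values are $\pi(h_0)$.
- We have $h=h_0b^{-1}h_1$ with $b$ an out-color. Then the values are $\pi(h_1c)$ and $\pi(h_1d)$, and induction applies.

This proves Claim 1.

Let $w,\theta,\psi$ belong to $X_Q$, and let $w',\theta',\psi'$ belong to a fitting fragment $X'$ of finite price. Let $w_{\rm out}$ be the set of outside descents of $\lambda$. On each dart define
$$g=\kappa\,\theta^{-1}\theta'.$$
This is constant on the darts at a free vertex. At a fixed vertex it is a single color: the color specified by $X'$ and the record on an inside dart, and $\kappa$ on an outside dart.

For an edge $uv$, we write $g_u,\kappa_u$ and $g_v,\kappa_v$ for the values on its two darts. Since $\theta^{-1}\theta'=\Theta^{-1}\Theta'$, we have
$$g_v=L\,g_u\,\psi'(u,v),\qquad\text{where } L=\kappa_v\,\psi(u,v)^{-1}\kappa_u^{-1}.$$
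Here $L=\kappa_v\kappa_u^{-1}$ if the edge carries an outside descent in either direction, and $L=1$ otherwise. As $H$ is connected, all values of $g$ are alternating.

**Claim 2.** *If $\pi(g_u)>\pi(g_v)$, then either $\pi(g_v)$ is an in-color and $(u,v)\in w'$, or $\pi(g_v)$ is an out-color and $(u,v)\in w_{\rm out}$.*

Pass from $g_u$ to $g_u\psi'(u,v)$, and then to $g_v$. We apply Claim 1 to both moves.

In the first move, $\pi$ stays the same, falls to an in-color, or rises from an in-color. It falls only if $(u,v)\in w'$. In the second move, $\pi$ stays the same, falls to an out-color, or rises from an out-color. It falls only if $(u,v)\in w_{\rm out}$.

A fall followed by a rise is impossible, because the intermediate color would be of both kinds. Since $\pi$ falls overall, its last change is a fall. This proves Claim 2.

We now define a new assignment. Inside terminals take their values from $X'$, and the other fixed vertices keep theirs. A free vertex takes the label of $\pi(g)$, and a best parent set that avoids the new descents ending in it. On every dart, the new label of the vertex is the label of $\pi(g)$.

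By Claim 2, a new descent into a fixed vertex lies in $w'$ if its dart there is inside, and in $w_{\rm out}$ otherwise. By (F2) and the feasibility of $(\lambda,P)$, the new assignment is feasible.

At a free vertex $v$, Claim 2 shows that the new descents into $v$ lie *all* in $w'$ or *all* in $w_{\rm out}$. So its new loss is at most $\mathrm{loss}_v(w')+\mathrm{loss}_v(w_{\rm out})$. Its old loss is at least $\mathrm{loss}_v(w)+\mathrm{loss}_v(w_{\rm out})$, because its darts are all on one side and one of these terms is zero.

All new descents lie in $w'\cup w_{\rm out}$, and $\varphi_K$ changes only if $K$ contains an inside terminal. Therefore
$$\text{new cost}\ \le\ \text{old cost}-\mathrm{price}(X_Q)+\mathrm{price}(X').$$
By optimality, $\mathrm{price}(X')\ge\mathrm{price}(X_Q)$. If equality holds, the third coordinates show that the triples agree. Then the terms $\varphi_K$ agree, and the second coordinates show that $w'=w$. □

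### 4.4 The Algorithm

We can now complete the proof.

*Proof of Theorem 1.* By Section 4.1 it suffices to solve the local problem. We maintain a *pool* of fragments.

Initially the pool contains all single triples and the following *elementary* fragments. Take a corner $(v,\Delta)$ and an assignment of the three vertices of $\Delta$. Extend it to the flaps of $\Delta$ using their tables, and collect the descents $(x,y)$ of the block whose dart at $y$ belongs to $(v,\Delta)$. We skip assignments for which this is undefined.

The restriction of $(\lambda,P)$ to a flap is optimal for its boundary condition. Since the weights are distinct powers of two, it has the same descents as the table entry. By Lemma 3(a), these descents and the labels on $\Delta$ determine the labels in the flap. Hence, for every corner, the descents of $\lambda$ that belong to it form an elementary fragment.

The algorithm performs one round for each corner. Let $q$ be a sufficiently large constant. In a round, it forms all symmetric differences of at most $q$ pool members. For each record from Lemma 6, it adds to the pool one of these that fits the record and has least price, if any fits. The pool grows by at most one fragment per record and round, so this takes polynomial time.

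Let $Q_1,Q_2,\dots$ be the patches of Lemma 5. We show by induction that $X_{Q_i}$ is in the pool after round $i$.

The patch $Q_i$ is the symmetric difference of at most four earlier patches and $O(1)$ corners. The same relation holds for their sets of inside descents. It also holds for their triples, with $O(1)$ exceptions: the terminals in one of the separators, and the terminals that have one of the extra corners at themselves or at their shadows. So $X_{Q_i}$ is the symmetric difference of at most $q$ pool members. By Lemmas 6 and 7, it is chosen in round $i$.

The last of these fragments contains all descents of $\lambda$ and the triples of all terminals other than apices. Together with $O(1)$ further triples it determines $\lambda$, by Lemma 3(a). Best compatible parent sets for the non-terminals then give an optimal solution.

The algorithm tries this completion for every pool member and every assignment of the apices. It returns the cheapest feasible result, or reports that there is none. This fills the table of $t$. The table of the root yields a dag of maximum score. □

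## 5. Hardness Results

**Theorem 2.** *Let $\mathcal C$ be a minor-closed class of annotated graphs that contains all marked grids or all apex grids. Then Exact BNSL($\mathcal C$) is NP-hard, even if all potential parent sets have at most four elements.*

*Proof.* We use that Vertex Cover, and hence Independent Set, is NP-hard on planar graphs of maximum degree 3 (Garey & Johnson, 1977).

If $\mathcal C$ contains all marked grids, it contains $(G,V(G))$ for every planar graph $G$. Given such a graph of maximum degree 3, let $f(v,N_G(v))=1$ for each vertex $v$, and let all other scores be $0$. Then $S_f=G$. The vertices that score in a dag are independent, since two adjacent ones would form a 2-cycle. Conversely, all vertices of an independent set can score together. So the optimum is the independence number of $G$.

If $\mathcal C$ contains all apex grids, it contains $(G',\{x\})$ whenever $G'-x$ is planar. Let $G=(V,E)$ be a plane graph and let $0\le j\le|V|$. We ask whether $G$ has a vertex cover of size at most $j$. We may assume that $G$ is connected and has an edge: a new vertex with a pendant neighbor, joined to one vertex of each component, raises the cover number by exactly one.

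In the medial graph of $G$, two elements of $E$ are adjacent if they are consecutive on a face. This graph is connected and has maximum degree at most 4. Take a spanning tree of it, rooted at a leaf $e_0$. Let $C_e$ be the set of at most three children of $e$.

Let $N=V\cup E\cup\{x\}$ and $\beta=|V|+1$. The non-zero scores are:

- $f(v,\{x\})=1$ for $v\in V$;
- $f(e,C_e\cup\{u\})=\beta$ for $e\in E$ and each end $u$ of $e$;
- $f(x,\{e_0\})=\beta$.

The graph $S_f-x$ is the subdivision of $G$ together with some medial edges, so it is planar. Its arcs run from $V$ to $E$ or towards $e_0$, so $\{x\}$ is a feedback set. Let $s=(|E|+1)\beta+|V|-j$.

In a dag of score at least $s$, the node $x$ and all nodes of $E$ score $\beta$. The ends chosen by the nodes of $E$ form a vertex cover. They are ancestors of $x$, so they cannot have $x$ as a parent. Hence there are at most $j$ of them.

Conversely, take a vertex cover of size at most $j$. Let each $e$ choose an end in the cover, let $x$ choose $e_0$, and let the vertices outside the cover choose $x$. These last vertices are sinks, so we obtain a dag of score at least $s$. □

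Each family of grids increases under the minor relation, so a class that omits a member of each omits both $M_k$ and $A_k$ for some $k$. Theorems 1 and 2 therefore give results (1) and (2). Result (3) follows from Corollary 1 and the second reduction.

## 6. Conclusion

We have classified Exact BNSL for all minor-closed restrictions on the super-structure and a given feedback set. Unless P = NP, the marked grids and the apex grids are exactly the obstructions to polynomial time. The tractable side includes strongly connected directed super-structures with unbounded treewidth and unboundedly many disjoint cycles.

The polynomials have large degree, and we do not propose the algorithm for practical use. It would be interesting to find efficient versions for planar super-structures. Our classification also uses the directions of the arcs only through the feedback set. A classification for classes of digraphs remains open.

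## Appendix A

*Proof of Lemma 4.* All homology is taken modulo 2.

**Closed ridges.** A closed ridge crosses an even number of edges of each triangle, so it is a cocycle. The first cohomology group of $\Sigma$ relative to the anchors has dimension $O(1)$. Suppose the number of closed ridges exceeds this dimension. Then the steps of some non-empty family of them form the edge cut of a vertex set $X$ that contains no anchor.

By Lemma 3(a) and (T1), every vertex is joined to an anchor by a path without steps. So $X$ is empty, a contradiction.

**Depth.** Let $\rho_0$ be a ridge of large depth $D$, and follow it to an end. There a higher ridge $\rho_1$ passes. Leave the triangle through the edge whose labels are the heights of $\rho_0$ and $\rho_1$, follow $\rho_1$ to its end, and repeat. The ridge $\rho_i$ has depth at least $D-i$, so we can continue up to $\rho_{D-1}$.

This gives a dual walk $\gamma$ that visits only ordinary triangles and crosses no edge twice. If $\ell_i$ is the height of $\rho_i$, then $\gamma$ crosses an edge with labels $\ell_i<\ell_{i+1}$ for every $i\le D-2$.

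Associate with each crossed edge the closed interval between its labels. At least $(D-1)/2$ of these intervals are pairwise disjoint. Replacing each by an inclusion-minimal one inside it, we get equally many crossed edges with disjoint, minimal intervals. Complete each of these edges to a cycle using Lemma 3(b). The cycles are vertex-disjoint. Discard the $O(1)$ cycles that contain an apex.

Turn each remaining cycle into a closed walk in $\Sigma$. Replace flap vertices $x$ by $\bar x$, and reroute vortex edges through the shadows of their ends. Apart from ring vertices in these shadows, a walk visits only vertices whose labels lie in its own interval. So each vertex of $\Sigma$ lies on $O(1)$ walks. Discard the $O(1)$ walks that contain an anchor.

Each walk crosses $\gamma$ exactly once, at its own edge. Indeed, another crossing would come from an edge of the cycle in the block of an ordinary triangle. That edge joins non-terminals, and by minimality its labels are the two ends of the interval. Lemma 3(b) excludes such edges.

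The subcomplex of $\Sigma$ spanned by the non-anchors has $O(1)$ homology classes of closed walks. So $\Omega(D)$ of the walks are homologous in it. Order these along $\gamma$, and let $e$ and $e'$ be the crossing edges of the first and the middle one.

Join an end of $e$ and an end of $e'$ to anchors, using Lemma 3(a) and (T1). Each of the two paths consists of non-terminals with a constant label, followed by at most four terminals. So the two paths meet only $O(1)$ walks. If $D$ is large, there are therefore two walks that miss both paths: a walk $W$ that crosses $\gamma$ between $e$ and $e'$, and a walk $W'$ that crosses it after $e'$.

The sum $W+W'$ bounds a set of triangles, none of which contains an anchor. The walk $\gamma$ crosses this boundary exactly once between $e$ and $e'$. So one of the two paths starts within the set. It cannot leave the set, yet it ends at an anchor. This contradiction bounds $D$. □

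For Lemma 6 we need a count of crossing patterns, in the manner of Schrijver (1994).

**Claim 3.** *Consider $O(1)$ disjoint simple curves on the surface of $\Sigma$, each with two ends, a color, and a transverse orientation. Suppose they cross a simple path $\alpha$ at most $m$ times. Read a word along $\alpha$ by writing $c$ or $c^{-1}$, according to the direction, at each crossing with a curve of color $c$. Then the resulting element of $\mathbb F$ belongs to a list that does not depend on the curves or on $\alpha$. The list can be computed in time polynomial in $m$ and the number of colors.*

*Proof.* Mark the ends of the curves and of $\alpha$. Suppose a piece of a curve and a piece of $\alpha$ bound a disk without marked points. Remove an innermost such disk by an isotopy. This cancels two adjacent inverse letters. Repeat until no such disk remains.

Now cut the surface along $\alpha$. The curve pieces with both ends on the cut are disjoint, and none cuts off an unmarked disk. The genus and the number of marked points are bounded. So by Euler's formula, the pieces form $O(1)$ bundles of parallel pieces.

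A bundle matches two intervals of crossings, each on a bank of $\alpha$. It preserves or reverses their order, and it preserves or reverses their signs. Thus $O(1)$ integers bounded by $m$ and $O(1)$ bits describe all bundles and the end pieces of the curves.

From these data we can trace each curve through its crossings. Its color and the sign of its first crossing then determine all its letters. We list the words obtained from all possible data. □

*Proof of Lemma 6.* Let $Q$ be a patch. We construct a record that represents it, normalize the twist, and show that the result is determined by polynomially many choices.

**A representing record.** In a split triangle, let $d$ be the color of the corners of largest label, and let $\tau=d$ on the outside corners. Let $\tau=1$ on all other corners.

At vertices of $\Sigma$, let $\theta=\kappa$ on inside darts and $\theta=1$ on outside darts. The same rule gives every corner a value of $\Theta=\tau\theta$. At a flap vertex $x\notin\Sigma$, let $\theta$ be the value of $\Theta$ on the corner to which its darts belong.

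Consider the block of a triangle.

- Suppose all corners are inside, or the triangle is split with its largest label outside. Then $\Theta=\kappa$ on the block, and all descents in the block are inside.
- In the other two cases, $\Theta$ is constant on the block, and no descent in the block is inside.

This gives (F4) with the required values of $\psi$. Conditions (F1) and (F2) are immediate, and (F3) follows from Lemma 3(a).

**The separator and the sides.** A trail is determined by its two ends. It has one label and uses default parent sets. So there are polynomially many choices for $B$ and its assignment. By (P2), the same is true for the set of edges of $\partial Q$ that are incident with vertices of $\Sigma$.

Let $I$ be the incidence graph of the vertices and triangles of $\Sigma$. Its edges are the corners. It is embedded in the surface, with one face for each edge of $\Sigma$. Let $Y$ be the subgraph of $I$ induced by the fixed vertices and by the triangles that contain a terminal or a vertex of a chosen trail.

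By (T1), $Y$ has $O(1)$ components. Its triangles are not split, so $\tau=1$ on $Y$. Around a fixed vertex, the side changes exactly at the chosen edges of $\partial Q$. Hence one bit for each component of $Y$ determines the sides of all corners at fixed vertices, and thereby the sides of all terminals.

**Normalizing the twist.** The *word* of a walk in $I$ is the product that has a factor $\tau(v,\Delta)$ for each move from $\Delta$ to $v$, and its inverse for each move from $v$ to $\Delta$.

Extend spanning trees of the components of $Y$ to a spanning forest of $I$, with one component of $Y$ in each tree. Root each tree in $Y$. For a vertex $y$ of $I$, let $\mu(y)$ be the word of the path from the root to $y$. Then $\mu=1$ on fixed vertices.

Replace $\tau(v,\Delta)$ by $\mu(\Delta)\tau(v,\Delta)\mu(v)^{-1}$. Multiply $\theta$ on the left by $\mu(v)$ at each vertex $v$ of $\Sigma$, and by $\mu(\Delta)$ at the other vertices of the flaps of $\Delta$. On the block of $\Delta$, this multiplies $\Theta$ on the left by $\mu(\Delta)$. So $\psi$ is unchanged, and the record still represents $Q$.

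The new twist is $1$ on the forest. Each of its other values is a product of the original words of at most three simple paths of $I$.

**Listing the twists.** Consider the original twist. Push the ridge subpaths of $\partial Q$ slightly into the outside corners. After cutting them at $O(1)$ places, we have $O(1)$ disjoint curves, each with one color $d$ and transversely oriented from inside to outside. They cross exactly the edges of $I$ with non-trivial twist, once each. So the word of a simple path of $I$ is its crossing word. By Claim 3, every value of the new twist lies in a known list of polynomial size.

Next, the boundary word of all but $O(1)$ faces of $I$ is trivial. To see this, take an edge $uv$ of $\Sigma$ and a triangle $\Delta$ containing it. For the original twist, $\tau(u,\Delta)^{-1}\tau(v,\Delta)$ is $1$ unless $\partial Q$ separates these two corners, in which case it is $d^{\pm1}$. By (P2), the two triangles at $uv$ give the same value for all but $O(1)$ edges. Normalization only conjugates the boundary words.

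Choose a spanning tree of the dual of $I$ that crosses no forest edge. Only $O(1)$ edges of $I$ are neither in the forest nor crossed by this tree. Choose the new twist on these edges from the list. Also choose the $O(1)$ exceptional faces and their boundary words, each a product of four listed elements or their inverses.

The face equations now determine the twist on the remaining edges, from the leaves of the dual tree to its root. The resulting words have polynomial length. Trying all choices, and discarding inconsistent ones, gives the required list of records. □
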